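\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dhat}{\widehat{\delta}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Kbar}{\overline{\mathcal{K}}}
\newcommand{\SNA}{\widehat S_{\mathrm{NA}}}
\newcommand{\Fh}{\widehat F}
\newcommand{\Hh}{\widehat H}
\newcommand{\Ft}{\widetilde F}
\newcommand{\Ht}{\widetilde H}
\newcommand{\Pn}{(\mathrm{P}_n-\mathrm{P})}

\title{\bf An Elementary Proof of the Uniform Convergence Rate for De-biased Estimation with Locally Private Survival Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
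Under local differential privacy, a survival record is released with a noisy time and a randomized event indicator. Xiong, Chen and Fan estimated the survivor function from such records by deconvolution, and derived a uniform rate from a functional Taylor expansion, covering numbers and Talagrand's inequality. We give a proof that needs none of these. At the optimal bandwidth it consists of a moment generating function bound, one integration by parts and the Cauchy--Schwarz inequality. It covers all the ordinary smooth perturbations in their statement. A further moment calculation handles smaller bandwidths, down to the order $(n\log n)^{-1/4}$ for Laplace noise. The original statement admits even smaller ones, but we show that it is false there and that the estimator can be inconsistent. We also show that the smoothness assumption cannot be confined to the times at which the estimator is evaluated.

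\medskip
\noindent\textbf{Keywords:} bandwidth; censoring; deconvolution; local differential privacy; Nelson--Aalen estimator; uniform consistency.
\end{abstract}

\section{Introduction}

Local differential privacy (LDP) lets the participants in a study contribute time-to-event records without showing them to anyone. The analyst receives randomized records and must undo the randomization at the level of the distribution. A uniform convergence rate for the resulting survival curve tells the designer of the study how many records a given privacy budget will cost.

Several lines of work bear on this problem. \citet{egea} estimated the cumulative hazard when only the indicators are private, and \citet{comte} estimated the hazard rate from censored times observed with additive error. Deconvolution kernels were studied by \citet{stefanski} and \citet{fan}. Without censoring, \citet{dattner} showed that integrating the kernel estimator is rate optimal for the distribution function, and obtained uniform rates for quantiles with the help of Bernstein's inequality. \citet{xiong} privatized both the time and the indicator and introduced the Nelson--Aalen type estimator considered here. Their main result, Theorem~1, gives its uniform rate. Its proof, the only one we know, is written for Laplace noise. It linearizes the estimator, shows that the influence functions form a class of Vapnik--Chervonenkis type, applies Talagrand's inequality, and bounds the remainder by squared supremum norms.

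In this paper we replace the linearization by an exact identity. We remove the rapidly oscillating part of the estimated at-risk function, so that what is left has bounded total variation and can be integrated by parts. This leaves a single explicit integral, which the Cauchy--Schwarz inequality controls at the optimal bandwidth. The supremum of the oscillating part is bounded by applying the fundamental theorem of calculus to its hyperbolic cosine.

The explicit integral also exposes a gap in the original argument. It integrates one noise process against the derivative of another, and such an integral is not controlled by supremum norms, as is well known in the theory of rough paths \citep{lyons}. The theorem is in fact false for the smallest bandwidths that it allows. We prove the rate under a bandwidth condition that is necessary as well as sufficient for the Laplace mechanism. A second necessary correction, on where smoothness is assumed, is explained in Remark~\ref{rm:smooth}.

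The individual devices are known. Integration by parts for the cumulative hazard is classical \citep{breslow}. Our splitting of the kernel uses a frequency cutoff as in \citet{dedecker} and \citet{rousseau}, and resembles the error decomposition of \citet{dattner}. Bounding a supremum through the integral of an exponential goes back to \citet{salem} and \citet{garsia}. For small bandwidths we use decoupling by a random subset \citep{bourgain} and Kolmogorov's dyadic argument.

Section~\ref{sec:method} recalls the estimator and states the results, and Section~\ref{sec:disc} concludes. All proofs are in the Supplementary Materials that follow the references.

\section{Methodology}\label{sec:method}

\subsection{Preliminaries on Privatized Survival Data}

Let the event time $T$ and the censoring time $C$ be independent, and let $T$ have a density and survivor function $S_T$. Put $Y=\log\min(T,C)\in[a_1,a_2]$ and $\delta=\mathbf 1(T\le C)$. Each of $n$ independent subjects releases $Y^*=Y+e$ and a bit $\delta^*$. The noise $e$ has a known density $f_e$, and $\Pr(\delta^*=1\mid\delta=l)=p_l$ for known, fixed $p_0\ne p_1$ in $(0,1)$. The variable $\dhat=(\delta^*-p_0)/(p_1-p_0)$ is bounded and has conditional mean $\delta$. Write
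\[
F(v)=\Pr(Y\le v,\ \delta=1),\qquad g_1=F',\qquad H(v)=\Pr(Y\ge v).
\]
The hazard function of $\log T$ is then $g_1/H$.

\subsection{The De-biased Estimator}

Let $\varphi_f(u)=\int e^{\mathrm{i}uz}f(z)\,dz$, and abbreviate $\varphi_{f_e}$ to $\varphi_e$. For a kernel $K$ and a bandwidth $h$, put $K_h=h^{-1}K(\cdot/h)$. The deconvolution kernel $\Kcal_h$ has Fourier transform $\varphi_K(hu)/\varphi_e(u)$, so that $\Kcal_h*f_e=K_h$. With $\Kbar_h(z)=\int_{-\infty}^z\Kcal_h$, define
\begin{gather*}
\Fh(v)=\frac1n\sum_{i=1}^n\dhat_i\,\Kbar_h(v-Y_i^*),\qquad
\Hh(v)=1-\frac1n\sum_{i=1}^n\Kbar_h(v-Y_i^*),\\
\SNA(t)=\exp\Bigl(-\int_\ell^{\log t}\frac{d\Fh}{\Hh}\Bigr),\qquad
S(t)=\exp\Bigl(-\int_\ell^{\log t}\frac{dF}{H}\Bigr).
\end{gather*}
Integrals from $-\infty$ may be improper. The estimator is evaluated on $\mathcal T=[t_0',\tau']$. \citet{xiong} define it with $\ell=-\infty$, for which $S=S_T$. Their proof uses $\ell=\log t_0'$, for which $S=S_T/S_T(t_0')$. To cover both, we fix any $\ell\in[-\infty,\log t_0']$ and write $I=(\ell,\log\tau']$ for the range of integration.

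\subsection{Asymptotic Properties}

We keep the numbering of the assumptions in \citet{xiong}.

\begin{assumption}\label{as:ind}
The records are independent and identically distributed. The noise $e$ is independent of $(T,C)$, and $\delta^*$ is independent of $(T,C,e)$ given $\delta$.
\end{assumption}

\begin{assumption}\label{as:noise}
$\varphi_e$ has no zeros, and $|u|^\beta|\varphi_e(u)|\to c_e\in(0,\infty)$ as $|u|\to\infty$, for some $\beta\ge1$.
\end{assumption}

\begin{assumption}\label{as:risk}
$a_1<\log t_0'<\log\tau'<a_2$ and $H(\log\tau')\ge\eta>0$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For some $r\ge2$, $g_1$ and $H$ have $r$ bounded continuous derivatives within a fixed positive distance of $I$. The density of $Y^*$ is bounded.
\end{assumption}

\begin{assumption}\label{as:kernel}
$K$ is a symmetric kernel of order $r$, with $\int K=1$ and $\int|u|^r|K(u)|\,du<\infty$. For some integer $m\ge\beta$, the functions $K,K',\dots,K^{(m)}$ are continuous, square integrable and of bounded variation.
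\end{assumption}

\begin{assumption}\label{as:bw}
$h\to0$ and $c_e^2nh^{2\beta-1}/\log n\to\infty$.
\end{assumption}

Laplace noise of scale $b$ has $\beta=2$ and $c_e=b^{-2}$. The noise law is fixed, except that in Theorem~\ref{thm:main} the Laplace scale may vary with $n$ as long as it stays bounded away from zero. A shrinking privacy budget is therefore allowed.

\begin{theorem}[Uniform Consistency]\label{thm:main}
Suppose that Assumptions~\ref{as:ind}--\ref{as:bw} hold and that
\begin{equation}\label{eq:cond}
\liminf_{n\to\infty}\ c_e^2\,n\,h^{2\beta}\log n>0.
\end{equation}
Then
\begin{equation}\label{eq:rate}
\sup_{t\in\mathcal T}|\SNA(t)-S(t)|=O_p(\rho_n),\qquad
\rho_n=h^r+\Bigl(\frac{\log n}{c_e^2\,n\,h^{2\beta-1}}\Bigr)^{1/2}\longrightarrow0.
\end{equation}
For Laplace noise with $b^4\log n/n\to0$, and in particular for a fixed privacy budget, the bandwidth $h\asymp(b^4\log n/n)^{1/(2r+3)}$ satisfies Assumption~\ref{as:bw} and \eqref{eq:cond}, and gives
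\begin{equation}\label{eq:opt}
\sup_{t\in\mathcal T}|\SNA(t)-S(t)|=O_p\Bigl\{\Bigl(\frac{b^4\log n}{n}\Bigr)^{r/(2r+3)}\Bigr\}=o_p(1).
\end{equation}
\end{theorem}

Condition \eqref{eq:cond} is absent from the original statement. The next result, applied along a subsequence, shows that for the Laplace mechanism \eqref{eq:rate} fails whenever \eqref{eq:cond} does.

\begin{theorem}[Necessity of the Bandwidth Condition]\label{thm:nec}
Suppose that Assumptions~\ref{as:ind}--\ref{as:bw} hold with Laplace noise of fixed scale, and fix $t\in\mathcal T$ with $\log t>\ell$. If $nh^4\log n\to0$, then $|\SNA(t)-S(t)|/\rho_n\to\infty$ in probability. If $nh^{7/2}\to0$, then $|\log\SNA(t)|\to\infty$ in probability.
\end{theorem}

\begin{remark}
Take Laplace noise of fixed scale and $h=n^{-\gamma}$. Assumption~\ref{as:bw} allows $0<\gamma<1/3$, and in this range \eqref{eq:rate} holds exactly when $\gamma\le1/4$. For $2/7<\gamma<1/3$ the estimator is inconsistent.
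\end{remark}

\begin{remark}\label{rm:smooth}
For $\ell=\log t_0'$, Assumption~\ref{as:smooth} is the one in \citet{xiong}. For $\ell=-\infty$ it also asks for smoothness before $t_0'$, including across $a_1$. Some such condition is needed, because bias accumulates over the whole range of integration. Supplement~D gives an example that is smooth near $\mathcal T$ and violates \eqref{eq:opt}. It also shows that, for the Gaussian kernel, densities of bounded variation suffice before $t_0'$.
\end{remark}

\section{Discussion and Conclusion}\label{sec:disc}

The rate \eqref{eq:opt} of \citet{xiong}, including its dependence on the privacy budget, follows from elementary estimates on two smooth random functions. The same short argument covers the bandwidth $(b^4/n)^{1/(2r+3)}$ that they recommend in practice. Only severe undersmoothing requires more work, and \eqref{eq:cond} marks the point at which the rate is lost.

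We have proved necessity only for Laplace noise. For bandwidths between $n^{-2/7}$ and $(n\log n)^{-1/4}$, where \eqref{eq:rate} fails, we have not determined the true rate or decided consistency. We have not examined the asymptotic normality and bootstrap results of \citet{xiong}.

\begin{thebibliography}{99}\small

\bibitem[Bourgain and Tzafriri(1987)]{bourgain}
Bourgain, J. and Tzafriri, L. (1987). Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.} 57, 137--224.

\bibitem[Breslow and Crowley(1974)]{breslow}
Breslow, N. and Crowley, J. (1974). A large sample study of the life table and product limit estimates under random censorship. \emph{Ann. Statist.} 2, 437--453.

\bibitem[Comte et~al.(2015)]{comte}
Comte, F., Samson, A. and Stirnemann, J. (2015). Hazard estimation for censored data contaminated with additive measurement error: application to length of pregnancy. Preprint hal-01150296.

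\bibitem[Dattner et~al.(2016)]{dattner}
Dattner, I., Rei\ss, M. and Trabs, M. (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. \emph{Bernoulli} 22, 143--192.

\bibitem[Dedecker et~al.(2014)]{dedecker}
Dedecker, J., Fischer, A. and Michel, B. (2014). Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. arXiv:1404.0646.

\bibitem[Dvoretzky et~al.(1956)]{dkw}
Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.} 27, 642--669.

\bibitem[Eg\'ea and Escobar-Bach(2023)]{egea}
Eg\'ea, M. and Escobar-Bach, M. (2023). Local differential privacy in survival analysis using private failure indicators. arXiv:2311.01303.

\bibitem[Fan(1991)]{fan}
Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.

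\bibitem[Garsia et~al.(1970)]{garsia}
Garsia, A.~M., Rodemich, E. and Rumsey, H. (1970). A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana Univ. Math. J.} 20, 565--578.

\bibitem[Lyons(1998)]{lyons}
Lyons, T. (1998). Differential equations driven by rough signals. \emph{Rev. Mat. Iberoamericana} 14, 215--310.

\bibitem[Rogozin(1961)]{rogozin}
Rogozin, B.~A. (1961). An estimate for concentration functions. \emph{Theory Probab. Appl.} 6, 94--97.

\bibitem[Rousseau and Scricciolo(2023)]{rousseau}
Rousseau, J. and Scricciolo, C. (2023). Wasserstein convergence in Bayesian and frequentist deconvolution models. arXiv:2309.15300.

\bibitem[Salem and Zygmund(1954)]{salem}
Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.} 91, 245--301.

\bibitem[Stefanski and Carroll(1990)]{stefanski}
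Stefanski, L.~A. and Carroll, R.~J. (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21, 169--184.

\bibitem[Wiener(1932)]{wiener}
Wiener, N. (1932). Tauberian theorems. \emph{Ann. of Math.} 33, 1--100.

\bibitem[Xiong et~al.(2026)]{xiong}
Xiong, Y., Chen, L.-P. and Fan, L. (2026). De-biased distribution estimation for locally differential private survival data. arXiv:2610.14320.

\end{thebibliography}

\clearpage
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

Supplement~A proves Theorem~\ref{thm:main} for all but very small bandwidths, and contains the whole proof of \eqref{eq:opt}. Supplement~B treats the remaining bandwidths. Supplements~C and~D show why the original statement has to be corrected.

We write $\|\cdot\|_p$ for the norm of $L^p(\R)$, $\|\cdot\|_I$ for the supremum over $I$, and $\mathrm P_n-\mathrm P$ for a sample mean minus its expectation. Constants $c$, and those implied by $\lesssim$, do not depend on $n$, $h$ or $b$. Throughout, $n$ is large. Put
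\[
A=c_e^{-1}h^{-\beta},\qquad \theta=A^2/n,\qquad \sigma=(\theta h)^{1/2},\qquad s_n=\sigma(\log n)^{1/2}.
\]
Then $\rho_n=h^r+s_n$, Assumption~\ref{as:bw} gives $s_n\to0$, and \eqref{eq:cond} says that $\theta\lesssim\log n$. Since $\beta\ge1$, we have $Ah\gtrsim1$ and hence
\begin{equation}\label{eq:scales}
n^{-1/2}\lesssim\sigma h^{1/2},\qquad \frac{\log n}{nh}\lesssim s_n^2\to0.
\end{equation}

\section*{A. Proof of Theorem 1}

\noindent{\bf The kernel.}
We can write $\Kbar_h=B+V$, where $B(-\infty)=0$, $\|B'\|_1\lesssim1$, and
\begin{equation}\label{eq:V}
\|V\|_2^2\lesssim A^2h,\qquad \|V'\|_2^2\lesssim A^2/h,\qquad \|\varphi_{V'}\|_\infty\lesssim A.
\end{equation}
For Laplace noise $\Kcal_h=K_h-b^2K_h''$, so we take $B'=K_h$ and $V=-AK'(\cdot/h)$.

For other noise, fix a smooth, even, compactly supported $\chi$ equal to $1$ near $0$. Wiener's division lemma \citep{wiener} states that, since $\varphi_e$ has no zeros, $\chi/\varphi_e=\varphi_\psi$ for some $\psi\in L^1$. Take $B'=K_h*\psi$ and
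\[
\varphi_V(u)=\frac{\{1-\chi(u)\}\varphi_K(hu)}{-\mathrm iu\,\varphi_e(u)},
\qquad\text{so that}\qquad
|\varphi_V(u)|\lesssim Ah\,|hu|^{\beta-1}|\varphi_K(hu)|.
\]
By Assumption~\ref{as:kernel}, $K$ and $K^{(m)}$ lie in $L^1\cap L^2$, so $(1+|u|)^\beta\varphi_K(u)$ is bounded and square integrable. Plancherel's identity gives \eqref{eq:V}.

\medskip
\noindent{\bf The stochastic error.}
Let $f$ be any function obeying the first two bounds in \eqref{eq:V}, so that $\|f\|_\infty^2\le2\|f\|_2\|f'\|_2\lesssim A^2$. Let $w$ be $1$ or $\dhat$. We claim that $X(v)=\Pn\{wf(v-Y^*)\}$ satisfies
\begin{equation}\label{eq:X}
\E\|X'\|_2^2\lesssim\sigma^2/h^2,\qquad
\E\|X\|_p^p\lesssim\sigma^p\quad(p=2,4,6),\qquad
\E\|X\|_\infty\lesssim s_n.
\end{equation}
The first bound holds because $\int\Var X'(v)\,dv\lesssim\|f'\|_2^2/n$. In the same way, $q(v)=\Var X(v)/\sigma^2$ has $\int q\lesssim1$. Also $q\lesssim1$, because $Y^*$ has a bounded density.

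Let $1\le\lambda\le2(\log n)^{1/2}$. The $n$ independent centered summands of $\lambda X(v)/\sigma$ are $O\{\lambda(nh)^{-1/2}\}$, and so lie in $[-1,1]$ by \eqref{eq:scales}. On that interval $e^y\le1+y+y^2$. Therefore
\begin{equation}\label{eq:mgf}
\int\E\{\cosh(\lambda X/\sigma)-1\}\le\int(e^{\lambda^2q}-1)\le\int\lambda^2q\,e^{\lambda^2q}\le e^{c\lambda^2}.
\end{equation}
Taking $\lambda=1$ gives the second bound in \eqref{eq:X}. Since $X(-\infty)=0$, the fundamental theorem of calculus gives
\[
\cosh(\lambda\|X\|_\infty/\sigma)\le1+\lambda\,\|\sinh(\lambda X/\sigma)\|_2\,\|X'/\sigma\|_2 .
\]
Take $\lambda=(\log n)^{1/2}$. By \eqref{eq:mgf} and $2\sinh^2y=\cosh2y-1$, the right side has expectation $\lesssim\lambda e^{2c\lambda^2}/h$, which is at most a fixed power of $n$. Jensen's inequality gives $\lambda\E\|X\|_\infty/\sigma\lesssim\log n$, and \eqref{eq:X} follows.

Because $\Kcal_h*f_e=K_h$ and $\dhat$ has conditional mean $\delta$, the means of $\Fh$ and $\Hh$ are $F_h=K_h*F$ and $H_h=K_h*H$. We separate the oscillating parts by setting
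\[
W(v)=\Pn\{\dhat\,V(v-Y^*)\},\quad Z(v)=\Pn V(v-Y^*),\quad \Ft=\Fh-W,\quad \Ht=\Hh+Z.
\]
Both $W$ and $Z$ satisfy \eqref{eq:X}. The differences $\Ft-F_h$ and $H_h-\Ht$ have the form
\[
\Pn\{wB(v-Y^*)\}=\int\Pn\{w\mathbf 1(Y^*\le v-z)\}\,B'(z)\,dz.
\]
In particular $\Ft$ and $\Ht$ have total variation $O(1)$. An empirical distribution or sub-distribution function is uniformly within $O_p(n^{-1/2})$ of its mean, whatever the underlying law \citep{dkw}. As $w$ is affine in $\delta^*$, we conclude that
\begin{equation}\label{eq:tilde}
\|\Ft-F_h\|_\infty+\|\Ht-H_h\|_\infty=O_p(n^{-1/2})=O_p(s_n).
\end{equation}

\medskip
\noindent{\bf The smoothing bias.}
For $v\in I$, the values $F(v-z)$ and $H(v-z)$ differ by $O(|z|^r)$ from their Taylor polynomials of degree $r-1$ at $v$. This follows from Assumption~\ref{as:smooth} for small $|z|$, and from boundedness otherwise. Integrating against $K_h(z)$ gives
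\begin{equation}\label{eq:bias}
\|F_h-F\|_I+\|H_h-H\|_I\lesssim h^r.
\end{equation}
Thus $H_h\ge3\eta/4$ on $I$. With probability tending to one, $\Ht,\Hh\ge\eta/2$ on $I$ and $\|Z\|_\infty\le1$. We work on this event.

\medskip
\noindent{\bf The exact remainder.}
For $x\in I$ write $\Lambda[F,H](x)=\int_\ell^xdF/H$. Integration by parts gives, for any two pairs,
\begin{equation}\label{eq:parts}
\Lambda[F_1,H_1]-\Lambda[F_2,H_2]
=\Bigl[\frac{F_1-F_2}{H_1}\Bigr]_\ell^x+\int_\ell^x\frac{F_1-F_2}{H_1^2}\,dH_1-\int_\ell^x\frac{H_1-H_2}{H_1H_2}\,dF_2.
\end{equation}
This is $O(\|F_1-F_2\|_I+\|H_1-H_2\|_I)$ when $H_1,H_2\ge\eta/2$ on $I$ and $H_1,F_2$ have total variation $O(1)$. Hence $\Lambda[F_h,H_h]$ is within $O(h^r)$ of $\Lambda[F,H]$, and $\Lambda[\Fh,\Ht]$ is within $O_p(s_n)$ of $\Lambda[F_h,H_h]$. Finally, $1/\Hh-1/\Ht=Z/(\Ht\Hh)$, so
\[
\Lambda[\Fh,\Hh]-\Lambda[\Fh,\Ht]=\int_\ell^x\frac{Z\,d\Ft}{\Ht\Hh}+R(x),
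\qquad R(x)=\int_\ell^x\frac{ZW'}{\Ht\Hh}.
\]
The first integral is $O(\|Z\|_\infty)=O_p(s_n)$. Altogether
\begin{equation}\label{eq:master}
\bigl\|\Lambda[\Fh,\Hh]-\Lambda[F,H]-R\bigr\|_I=O_p(\rho_n).
\end{equation}
Since $\rho_n\to0$, exponentiating gives \eqref{eq:rate} as soon as $\|R\|_I=O_p(s_n)$. By the Cauchy--Schwarz inequality and \eqref{eq:X},
\[
\|R\|_I\lesssim\|Z\|_2\|W'\|_2=O_p(\sigma^2/h).
\]
This proves \eqref{eq:rate} whenever $\sigma\lesssim h$. The bandwidth in \eqref{eq:opt} has $\sigma\le s_n\asymp h^r$, so \eqref{eq:opt} is proved. It also has $\theta=\sigma^2/h\to0$, so it satisfies \eqref{eq:cond}. \qed

\section*{B. Proof of Theorem 1 for Very Small Bandwidths}

By \eqref{eq:master}, it remains to show that $\|R\|_I=O_p(s_n)$ whenever $\theta\lesssim\log n$. By \eqref{eq:scales}, this condition implies
\begin{equation}\label{eq:small}
\sigma\theta^{1/2}\lesssim s_n,\qquad \theta\lesssim nh,\qquad \theta^2/(nh)\lesssim\log n.
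\end{equation}
Expand $Z/(\Ht\Hh)=Z/\Ht^2+Z^2/\Ht^3+Z^3/(\Ht^3\Hh)$. Dropping the last term and replacing $\Ht$ by $H_h$ changes $R$ by at most a constant times
\[
\bigl(\|Z\|_6^3+\|\Ht-H_h\|_\infty\|Z\|_2\bigr)\|W'\|_2=O_p(\sigma^2\theta+n^{-1/2}\theta)=O_p(s_n^2).
\]
We must therefore bound $\int_\ell^x(W'Z/H_h^2+W'Z^2/H_h^3)$.

Write $W=\sum_iW_i$ and $Z=\sum_iZ_i$ as sums of the centered contributions of the $n$ records, and write $W_J,Z_J$ for the sums over $i\in J$. Let $\E_J$ be the average over all subsets $J\subset\{1,\dots,n\}$, and put $D=\sum_iW_i'Z_i$. Comparing the coefficients of $W_i'Z_j$ and $W_i'Z_jZ_k$ gives
\begin{equation}\label{eq:dec}
\begin{aligned}
W'Z&=\E_J\{4W_J'Z_{J^c}\}+D,\\
W'Z^2&=\E_J\Bigl\{W_J'\Bigl(8Z_{J^c}^2-4\sum_{j\notin J}Z_j^2\Bigr)\Bigr\}+2DZ-\sum_iW_i'Z_i^2.
\end{aligned}
\end{equation}

\medskip
\noindent{\bf The averaged terms.}
Fix $J$ and a deterministic $\phi\in L^2$. The variable $\xi=n^{-1}\dhat\int\phi(v)V'(v-Y^*)\,dv$ satisfies $\xi^2\lesssim\theta\|\phi\|_2^2$ by the second bound in \eqref{eq:V}. It satisfies $n\E\xi^2\lesssim\theta\|\phi\|_2^2$ by the third bound, Plancherel's identity and the bounded density of $Y^*$. Hence
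\[
\E\Bigl(\int\phi W_J'\Bigr)^4\lesssim(n\E\xi^2)^2+n\E\xi^4\lesssim\theta^2\|\phi\|_2^4.
\]
Bisect $\R$ repeatedly, so that level $k$ consists of $2^k$ intervals carrying equal shares of $\int\phi^2$. An integral of $\phi W_J'$ over $(-\infty,x]$ is a sum of integrals over at most one interval from each level. Applying the fourth moment bound on each interval gives
\begin{equation}\label{eq:max}
\E\sup_x\Bigl|\int_{-\infty}^x\phi W_J'\Bigr|
\lesssim\sum_{k\ge0}\bigl(2^k\cdot4^{-k}\theta^2\|\phi\|_2^4\bigr)^{1/4}
\lesssim\theta^{1/2}\|\phi\|_2.
\end{equation}
Condition on the records outside $J$ and take
\[
\phi=\mathbf 1_I\Bigl\{4Z_{J^c}/H_h^2+\Bigl(8Z_{J^c}^2-4\sum_{j\notin J}Z_j^2\Bigr)\big/H_h^3\Bigr\}.
\]
Since the $Z_j$ are independent and centered, $\E Z_{J^c}^p\le\E Z^p$ for $p=2,4$ and $\E(\sum_jZ_j^2)^2\le\E Z^4$. So $\E\|\phi\|_2\lesssim\sigma$ by \eqref{eq:X}. By \eqref{eq:max}, the averaged terms in \eqref{eq:dec} contribute $O_p(\theta^{1/2}\sigma)=O_p(s_n)$.

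\medskip
\noindent{\bf The diagonal terms.}
By \eqref{eq:V} and \eqref{eq:small},
\[
\sum_i\|W_i'Z_i^2\|_1\le\sum_i\|W_i'\|_2\|Z_i\|_2\|Z_i\|_\infty\lesssim A^3/n^2=\sigma\theta(nh)^{-1/2}\lesssim s_n.
\]
The term $D$ is close to a derivative. Put $V_i=V(\cdot-Y_i^*)$ and $M=(2n^2)^{-1}\sum_i\dhat_iV_i^2$. Then
\[
M'-D=n^{-1}W'\,\E V_1+n^{-2}\,\E(\dhat_1V_1)'\sum_iV_i.
\]
Since $\beta\ge1$, the function $u\varphi_e(u)$ is bounded. By Plancherel's identity, the derivative of $v\mapsto\E\{\dhat f(v-Y^*)\}=(f*f_e*g_1)(v)$ therefore has $L^2$ norm $\lesssim\|f\|_2$. Using this with $f=V$ and $f=V^2$, together with \eqref{eq:small}, we get
\begin{align*}
\E\|M'-D\|_1&\lesssim n^{-1}\|V\|_2(\sigma/h+\|V\|_2)\lesssim\sigma\{\theta/(nh)\}^{1/2}+\sigma^2\lesssim\sigma,\\
\E\|M'\|_2^2&\lesssim n^{-2}\|V^2\|_2^2+n^{-3}\|VV'\|_2^2\lesssim\sigma^2\theta+\theta^2/(nh)\lesssim\log n.
\end{align*}
Also $|\E M|\lesssim\sigma^2$, and \eqref{eq:X} with $f=V^2/A$ gives $\|M-\E M\|_\infty=O_p(s_nA/n)$, where $A/n=\sigma(nh)^{-1/2}\to0$. Replacing $D$ by $M'$ and integrating $M'/H_h^2$ by parts yields
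\[
\sup_{x\in I}\Bigl|\int_\ell^xD\Bigl(\frac1{H_h^2}+\frac{2Z}{H_h^3}\Bigr)\Bigr|
\lesssim\|M'-D\|_1+\|M\|_\infty+\|M'\|_2\|Z\|_2=O_p(s_n).
\]
Every term in \eqref{eq:dec} is now accounted for, so $\|R\|_I=O_p(s_n)$. \qed

\section*{C. Proof of Theorem 2}

Put $x=\log t$ and $\kappa_n=A\sigma/\sqrt n=b^4/(nh^{7/2})$. We prove that $\log\SNA(t)$ falls in any deterministic interval of length $L_n=o(\kappa_n)$ with probability tending to zero. This implies both assertions. If $nh^4\log n\to0$, then $\theta/\log n\to\infty$ and $\rho_n\lesssim s_n=o(\kappa_n)$. If $nh^{7/2}\to0$, then $\kappa_n\to\infty$.

The bounds \eqref{eq:X}, \eqref{eq:tilde} and \eqref{eq:bias} did not use \eqref{eq:cond}. So, with probability tending to one,
\[
-\log\SNA(t)=\frac1n\sum_i\dhat_i\gamma_i,\qquad
\gamma_i=\int_\ell^x\frac{\Kcal_h(v-Y_i^*)}{\max\{\Hh(v),\eta/2\}}\,dv.
\]
The weights $\gamma_i$ depend only on the released times.

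\medskip
\noindent{\bf Many weights are large.}
Condition on $Y_1^*=y\in(\ell,x)$, and expand the reciprocal in $\gamma_1$ to first order about $H_h$. We have $\|\Kcal_h\|_1\lesssim A$. The first record contributes $O(A/n)=o(\sigma)$ to $\Hh$, and $\Hh(v)-H_h(v)$ has conditional second moment $O(\sigma^2)$. Thus, for a constant $c_n(y)$,
\[
\gamma_1=c_n(y)+\frac1n\sum_{j\ge2}\zeta(Y_j^*)+o_p(A\sigma),\qquad
\zeta(y')=\int_\ell^x\frac{\Kcal_h(v-y)\,\Kbar_h(v-y')}{H_h(v)^2}\,dv.
\]
Here $|\zeta|\lesssim A^2$. Substituting $v=y+hu$ shows that, uniformly in $z$,
\[
A^{-2}\zeta(y+hz)\longrightarrow H(y)^{-2}\int K''(u)K'(u-z)\,du.
\]
The integral on the right has derivative $-\|K''\|_2^2\ne0$ at $z=0$. So there are two intervals near $y$, of length $\asymp h$, such that the values of $\zeta$ on one differ by $\gtrsim A^2$ from its values on the other. The density of $Y^*$ is continuous and positive, and hence $\Var\zeta(Y^*)\gtrsim A^4h$.

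It follows that $n^{-1}\sum_{j\ge2}\zeta(Y_j^*)$ has standard deviation $\gtrsim A\sigma$, while its summands are $O(A^2/n)=o(A\sigma)$. By Lindeberg's theorem it is asymptotically normal after standardization. Consequently, for every $\varepsilon_n\to0$,
\[
\Pr(|\gamma_1|\le\varepsilon_nA\sigma\mid Y_1^*=y)\to0.
\]
By dominated convergence and exchangeability, the expected number of $i$ with $Y_i^*\in(\ell,x)$ and $|\gamma_i|\le\varepsilon_nA\sigma$ is $o(n)$. So for some $c>0$, with probability tending to one, at least $cn$ of the weights satisfy $|\gamma_i|>\varepsilon_nA\sigma$.

\medskip
\noindent{\bf The randomized indicators.}
For a random variable $U$, let $Q(U,l)=\sup_a\Pr(a\le U\le a+l)$. The Kolmogorov--Rogozin inequality \citep{rogozin} states that, for independent $U_i$ and $0<l\le L$,
\[
Q\Bigl(\sum_iU_i,L\Bigr)\lesssim\frac Ll\Bigl[\sum_i\{1-Q(U_i,l)\}\Bigr]^{-1/2}.
\]
Given all the $(Y_i^*,\delta_i)$, the $\dhat_i$ are independent. Each takes two values at distance at least $1$, with probabilities bounded away from zero. Apply the inequality conditionally with $U_i=\dhat_i\gamma_i/n$, $l=\varepsilon_nA\sigma/n$ and $L=l+L_n$. When $cn$ of the weights are large, the bound is $O\{n^{-1/2}+L_n/(\varepsilon_n\kappa_n)\}$. This tends to zero if $\varepsilon_n\to0$ slowly enough. \qed

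\section*{D. Details for Remark 2}

Let $K$ be Gaussian, so that $r=2$. Let $\ell=-\infty$, but assume smoothness only near $[\log t_0',\log\tau']$. Now $H_h$ is monotone, so $H_h\ge3\eta/4$ on $I$ still holds. The comparison of $\Lambda[\Fh,\Hh]$ with $\Lambda[F_h,H_h]$ used smoothness for nothing else. Applying \eqref{eq:parts} from $\log t_0'$ onwards, we obtain under \eqref{eq:cond}, uniformly on $\mathcal T$,
\[
\log S_T(t)-\log\SNA(t)=d_h+O_p(\rho_n),\qquad
d_h=\int_{-\infty}^{\log t_0'}\Bigl(\frac{F_h'}{H_h}-\frac{g_1}{H}\Bigr).
\]

Suppose first that, on $(-\infty,\log\tau']$, $Y$ has a density and both this density and $g_1$ have bounded variation. By the symmetry of $K$, the differences $F_h-F$ and $H_h-H$ are then $O(h^2)$ in $L^1(I)$. As $H_h'$ and $g_1$ are bounded on $I$, \eqref{eq:parts} gives $d_h=O(h^2)$, and \eqref{eq:rate} holds.

For the counterexample, take Laplace noise of fixed scale. Let $\log T$ be uniform on $[0,1]$, and let $\log C$ be $0$ or $1$ with equal probabilities. On $(0,1)$ we have $g_1=1/2$ and $H(v)=(1-v)/2$, so the assumptions as numbered in \citet{xiong} hold. With $\Phi$ the standard normal distribution function, $F_h'(hu)\to\Phi(u)/2$ and $H_h(hu)\to1-\Phi(u)/2$. Since $g_1$ and $H$ are affine on each side of $0$, the integrand of $d_h$ at $v=hu$ is $O(e^{-cu^2})$. By dominated convergence,
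\[
\frac{d_h}{h}\longrightarrow\int\Bigl\{\frac{\Phi(u)}{2-\Phi(u)}-\mathbf 1(u>0)\Bigr\}du
<\int\{\Phi(u)-\mathbf 1(u>0)\}\,du=0.
\]
At the bandwidth in \eqref{eq:opt} the error is therefore of order $h$, whereas $\rho_n\asymp h^2$.

\end{document}
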